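# On logarithmic stability of minimal points

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how stable minimal points remain when Bednarczuk's assumption of a linear modulus of minimality is dropped. The objective is a linear operator of norm at most one from $L_p$, $1<p<\infty$, into a Banach lattice. The feasible set is a compact, not necessarily convex, subset of the unit ball. Under perturbations of size $\delta$, the most stable minimal point is displaced, in the worst case, by
$$\frac{\pi\cot(\pi/2p^*)+o(1)}{\log(1/\delta)},\qquad p^*=\max\{p,\ p/(p-1)\}.$$
For the decision space $L_p(E)$, the cotangent is replaced by the norm of the $E$-valued Hilbert transform. For a fixed problem in $L_p$ we find the exact summability condition on the rate. In particular, a Lipschitz family of compact feasible sets may have no Hölder stable minimal point.

**Keywords:** minimal points, modulus of minimality, vector optimization, Hilbert transform.

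**Mathematics Subject Classification:** 90C29, 90C31, 46B20.

## 1 Introduction

Let $Y$ be a real Banach space ordered by a closed convex pointed cone $\mathcal K$. A point $y\in A\subset Y$ is *minimal*, $y\in Min(A|\mathcal K)$, if no other point of $A$ lies in $y-\mathcal K$. The set $A$ has the *domination property* (DP) if each of its points lies in $Min(A|\mathcal K)+\mathcal K$. Compact sets have (DP). We consider the problems
$$\mathcal K\text{-}\min\{Tx: x\in C(u)\},\qquad M(u)=Min(TC(u)|\mathcal K),$$
where $X$ is a real Banach space, $C(u)\subset X$, and $T:X\to Y$ is bounded and linear.

Bednarczuk [3, Theorem 32] proved that the minimal points of a Lipschitz family of arbitrary sets with (DP) are lower Lipschitz continuous, provided that strictly minimal points are dense and the modulus of minimality is at least linear. We ask what survives without the last assumption. No common rate can hold at all minimal points, as the endpoint of a very flat convex arc in the plane shows. We therefore study the best minimal point, and dense sets of minimal points.

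Write $B_X$ for the closed unit ball and $d_H$ for the Hausdorff distance. Put
$$\rho_X(\delta)=\sup_{Y,T,C}\ \ \inf_{y\in Min(TC|\mathcal K)}\ \ \sup_{d_H(C,C')\le\delta}\operatorname{dist}\big(y,Min(TC'|\mathcal K)\big).$$
Here $Y$ is a Banach lattice with positive cone $\mathcal K$, $\|T\|\le1$, and $C\subset B_X$, $C'\subset X$ are nonempty and compact. Our main result, Theorem 4.2, states that for every Banach space $E\ne\{0\}$ and $1<p<\infty$,
$$\lim_{\delta\to0}\rho_{L_p(E)}(\delta)\log(1/\delta)=\pi h_p(E),$$
where $L_p(E)=L_p([0,1];E)$ and $h_p(E)$ is the norm of the Hilbert transform on $L_p(\mathbb R;E)$. When $X$ is an infinite-dimensional Hilbert space, the best modulus of minimality that can be guaranteed lies between $\frac12\varepsilon e^{-\pi/\varepsilon}$ and $2\varepsilon e^{-\pi/\varepsilon}$ for $0<\varepsilon\le1$. The extremal problems change with $\delta$, so Section 5 treats a fixed problem in $L_p$ separately.

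Hölder estimates for minimal points under growth assumptions on the set were given in [4, 5]. A linear modulus at a point is equivalent to super efficiency in the sense of Borwein and Zhuang [6], whose density theorem concerns cones with a bounded base. The failure of a related density theorem without a bounded base is shown in [7]. Our upper estimates require neither a growth assumption nor a bounded base, and they do not depend on the number of objectives.

The link between triangular matrices and the Hilbert transform goes back to Kwapień and Pełczyński [10]. The constant $1/\pi$ for triangular truncation is due to Angelos, Cowen and Narayan [1], and Proposition 4.3 uses the Fourier factorization of a circulant as in Mathias [11]. For factorization of triangular matrices through general Banach spaces, see Wenzel [14].

We use the normalization
$$\mathcal H\varphi(t)=\frac1\pi\,\mathrm{p.v.}\!\int\frac{\varphi(s)}{t-s}\,ds .$$
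The norm $h_p(E)\in[1,\infty]$ can be computed on compactly supported $C^1$ functions. By the theorems of Burkholder and Bourgain, it is finite exactly when $E$ is a UMD space [9, Chapter 5]. Fubini's theorem gives $h_p(L_p(E))=h_p(E)$. For Hilbert spaces $h_2=1$, and $h_p(\mathbb R)=\cot(\pi/2p^*)$ by Pichorides' theorem [12].

## 2 Modulus of minimality

Put $\ell(z)=\operatorname{dist}(z,-\mathcal K)$. This function is sublinear and $0\le\ell\le\|\cdot\|$. We call $\ell(z-y)$ the *loss* of the step from $y$ to $z$. From now on we assume that
$$\|z\|\le\ell(z)+\ell(-z)\qquad(z\in Y).\tag{N}$$
This holds in every Banach lattice, where $\ell(z)=\|z^+\|$.

The modulus of minimality of $y\in A$, introduced in [3], can be written as
$$\nu(\varepsilon,y)=\inf\{\ell(z-y):z\in A,\ \|z-y\|\ge\varepsilon\}.$$
The point $y$ is *strictly minimal*, $y\in SM(A|\mathcal K)$, if $\nu(\varepsilon,y)>0$ for all $\varepsilon>0$. Such points are minimal, and the converse holds when $A$ is compact. We also use the inverse modulus and the *displacement* of $y$:
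$$R(\delta,y)=\sup\{\|z-y\|:z\in A,\ \ell(z-y)\le\delta\},$$
$$D(\delta,y)=\sup\{\operatorname{dist}(y,Min(A'|\mathcal K)):A'\text{ has (DP)},\ d_H(A,A')\le\delta\}.$$

The first lemma is the argument of [3] in this notation.

**Lemma 2.1.** *For $y\in A$ and $\delta>0$ we have $D(\delta,y)\le R(3\delta,y)+2\delta$.*

**Proof.** Choose $y'\in A'$ within $\frac32\delta$ of $y$. Then choose $y''\in Min(A'|\mathcal K)\cap(y'-\mathcal K)$, and $z\in A$ within $\frac32\delta$ of $y''$. We get $\ell(z-y)\le3\delta$, so $\|y''-y\|\le R(3\delta,y)+\frac32\delta$. ∎

The next proposition reduces estimates of $\nu$ to an inequality for cycles. It combines Rockafellar's construction of a potential [13] with the usual proof of Ekeland's principle [8].

**Proposition 2.2.** *Let $A\subset Y$ be nonempty, closed and bounded. Let $\omega$ be nondecreasing, with $\omega(0)=0$ and $\omega(t)>0$ for $t>0$. Suppose that*
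$$\sum_{i=1}^N\omega(\|y_i-y_{i-1}\|)\le\sum_{i=1}^N\ell(y_i-y_{i-1})$$
*whenever $y_0,\dots,y_N\in A$ and $y_N=y_0$. Then for each $a\in A$ and $\lambda>0$ there is $y\in A$ such that*
$$\ell(y-a)\le\frac{\operatorname{diam}A}{\lambda},\qquad \nu(\varepsilon,y)\ge\frac{\omega(\varepsilon)}{1+\lambda}\quad(\varepsilon>0).$$

**Proof.** Let $\Phi(y)$ be the supremum of
$$\sum_i\big[\omega(\|y_i-y_{i-1}\|)-\ell(y_i-y_{i-1})\big]$$
over finite sequences in $A$ starting at $y_0=y$. Closing a sequence to a cycle shows that $0\le\Phi\le\operatorname{diam}A$. Prefixing a step gives
$$\omega(\|z-y\|)\le\Phi(y)-\Phi(z)+\ell(z-y)\qquad(y,z\in A).\tag{1}$$
In particular, $\Phi$ is Lipschitz.

The set $F(y)=\{z\in A:\Phi(z)+\lambda\ell(z-y)\le\Phi(y)\}$ is closed and contains $y$. Moreover, $z\in F(y)$ implies $F(z)\subset F(y)$. Starting from $a_0=a$, choose $a_{k+1}\in F(a_k)$ with $\Phi(a_{k+1})\le\inf_{F(a_k)}\Phi+2^{-k}$. By (1),
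$$\omega(\|z-a_{k+1}\|)\le(1+1/\lambda)2^{-k}\qquad(z\in F(a_{k+1})).$$
Thus the sets $F(a_k)$ decrease to a single point $y$, and $F(y)=\{y\}$.

The first assertion follows from $y\in F(a)$. For $z\in A\setminus\{y\}$ we have $\Phi(y)-\Phi(z)<\lambda\ell(z-y)$, so (1) gives the second. ∎

## 3 Logarithmic stability

We first prove the required inequality for cycles.

**Lemma 3.1.** *Let $h=h_p(X)<\infty$ for some $1<p<\infty$, and let $\|T\|\le1$. If $x_0,\dots,x_N\in B_X$, $x_N=x_0$ and $z_i=T(x_i-x_{i-1})$, then*
$$\sum_{z_i\ne0}\|z_i\|\,e^{-\pi h/\|z_i\|}\le\sqrt e\,\sum_i\ell(z_i).$$

**Proof.** After deleting points, we may assume that all $z_i\neq0$. Put
$$w_i=\exp\Big(-\frac12-\frac{\pi h}{\|z_i\|}\Big),\qquad W=\sum_iw_i.$$
Divide $[0,W]$ into consecutive intervals $I_i$ of lengths $w_i$. Let $x:\mathbb R\to B_X$ be the $W$-periodic function that runs affinely from $x_{i-1}$ to $x_i$ on $I_i$.

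For $a\in\mathbb R$ let $v_a=\pi\mathcal H(x\mathbf 1_{[a,a+1]})$. Hölder's inequality gives $\int_a^{a+1}\|v_a(t)\|\,dt\le\pi h$. Put $G(t)=\int_{t-1}^tv_a(t)\,da$. Since $v_{a+W}(t+W)=v_a(t)$,
$$\int_0^W\|G(t)\|\,dt\le\int_0^W\!\!\int_a^{a+1}\|v_a(t)\|\,dt\,da\le\pi hW.\tag{2}$$

For $a<t<a+1$,
$$v_a(t)=\int_a^{a+1}\frac{x(s)-x(t)}{t-s}\,ds+x(t)\log\frac{t-a}{a+1-t}.$$
The last term has integral zero over $a\in(t-1,t)$. Integrating in $a$, and then by parts in $s$, we obtain
$$G(t)=\int\frac{(1-|t-s|)_+}{t-s}\,(x(s)-x(t))\,ds=-\int g(t-s)\,x'(s)\,ds.$$
Here $g(s)=\log(1/|s|)-1+|s|$ for $0<|s|\le1$, and $g(s)=0$ for $|s|>1$. We have $g\ge0$, $\int g=1$ and $g(s)\ge\log(1/|s|)-1$. The last inequality yields
$$\int_{I_i}\!\int_{I_i}g(t-s)\,ds\,dt\ge w_i^2\Big(\log\frac1{w_i}+\frac12\Big)=w_i^2\Big(1+\frac{\pi h}{\|z_i\|}\Big).\tag{3}$$

By the Hahn–Banach theorem there is a linear functional $f_i\le\ell$ with $f_i(-z_i)=\ell(-z_i)$. Its norm is at most one. For almost all $s\in\mathbb R$,
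$$f_i(-Tx'(s))\ge\frac{\|z_i\|}{w_i}\mathbf 1_{I_i}(s)-\ell(Tx'(s)).$$
Indeed, on $I_i$ this is (N), and elsewhere it follows from $f_i\le\ell$. Multiply by $g(t-s)$, integrate over $s\in\mathbb R$ and $t\in I_i$, and sum over $i$. By (2), (3) and periodicity,
$$\pi hW\ge\sum_i\int_{I_i}f_i(TG(t))\,dt\ge\sum_i\|z_i\|w_i+\pi hW-\sum_i\ell(z_i).$$
This is the assertion. ∎

**Theorem 3.2.** *Let $Y$ satisfy* (N). *Assume that*

(i) *$h=h_p(X)<\infty$ for some $1<p<\infty$,*

(ii) *$T:X\to Y$ is linear and $\|T\|\le1$,*

(iii) *$A\subset T(B_X)$ is nonempty and closed in $Y$.*

*Then some $y\in SM(A|\mathcal K)$ satisfies*
$$\nu(\varepsilon,y)\ge c\,\varepsilon e^{-\pi h/\varepsilon}\quad\text{for all }\varepsilon>0\tag{4}$$
*with $c=\frac12$. The points satisfying* (4) *with some $c=c(y)>0$ are dense in $SM(A|\mathcal K)$. At each of them*
$$D(\delta,y)\le\frac{\pi h+o(1)}{\log(1/\delta)}\qquad(\delta\to0),$$
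*where the term $o(1)$ depends only on $\delta$, $c$ and $h$.*

**Proof.** By Lemma 3.1, Proposition 2.2 applies with $\omega(t)=e^{-1/2}te^{-\pi h/t}$. The choice $1+\lambda=2/\sqrt e$ gives $c=\frac12$.

If $a\in SM(A|\mathcal K)$ and $r>0$, a large $\lambda$ gives $\ell(y-a)<\nu(r,a)$. Hence $\|y-a\|<r$, which proves density.

Finally, let $\alpha>\pi h$ and $\varepsilon=\alpha/\log(1/\delta)$. For small $\delta$, (4) gives $\nu(\varepsilon,y)\ge c\varepsilon\delta^{\pi h/\alpha}>3\delta$. Thus $R(3\delta,y)\le\varepsilon$, and Lemma 2.1 applies. ∎

Under the density assumption of [3], and in particular for compact $A$, these points are dense in $Min(A|\mathcal K)$.

## 4 Optimality of the constant

We now turn functions that almost attain the norm of $\mathcal H$ into unstable problems. The spaces $\ell_\infty^m$ and $\ell_\infty$ carry the coordinatewise order, and $\mathbf 1=(1,\dots,1)$.

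**Lemma 4.1.** *Let $E\ne\{0\}$, $1<p<\infty$, $X=L_p(E)$ and $0<h<h_p(E)$. For all large even $n$ there are an operator $T_n:X\to\ell_\infty^{n+2}$ with $\|T_n\|\le1$, nonempty finite sets $C_n(u)\subset X$, $u\in\mathbb R$, and a number $\sigma_n$ with the following properties, where $M_n(u)=Min(T_nC_n(u)|\mathcal K)$:*

(i) *$C_n(0)\subset B_X$ and $d_H(C_n(u),C_n(v))\le|u-v|$;*

(ii) *for $u\ge4/n$, every point of $M_n(u)$ is at distance at least $\sigma_n$ from $M_n(-u)$;*

(iii) *for $u\ge4/n$, every point of $T_nC_n(0)$ is at distance at least $\sigma_n-u$ from one of the sets $M_n(u)$, $M_n(-u)$;*

(iv) *$\sigma_n\log n\to\pi h$.*

**Proof.** I. *A function with one jump.* Let $p'=p/(p-1)$. Choose compactly supported $C^1$ functions $\varphi:\mathbb R\to E$ and $\psi:\mathbb R\to E^*$ with
$$\|\varphi\|_p\le1,\qquad\|\psi\|_{p'}\le1,\qquad\int\langle\psi,\mathcal H\varphi\rangle=h.$$
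Since $\mathcal H$ commutes with translations and positive dilations, we may take both supports in $[0,\frac14]$. Put
$$\gamma(s)=\int\langle\psi(t),\varphi(t-s)\rangle\,dt,\qquad\Psi(s)=\int_0^s\frac{\gamma(t)-\gamma(-t)}t\,dt.$$
The function $\gamma$ is $C^1$ and vanishes outside $[-\frac14,\frac14]$. Hence $\Psi$ is odd and Lipschitz, and $\Psi(s)=\pi h$ for $s\ge\frac14$.

Let $S$ be the 1-periodic function given by
$$S(s)=\tfrac12\big(\pi h\operatorname{sgn}s-\Psi(s)\big),\qquad0<|s|\le\tfrac12.$$
It vanishes on $[\frac14,\frac34]$ and is Lipschitz on $(0,1)$, with some constant $L$. Also $S(0+)=\pi h/2$ and $S(1-)=-\pi h/2$.

II. *Averaging over dilations.* Equip $\Lambda=\{\lambda:1\le|\lambda|\le n\}$ with the probability measure $d\lambda/(2|\lambda|\log n)$. Regard
$$\varphi_\lambda(t)=|\lambda|^{1/p}\varphi(\lambda t),\qquad\psi_\lambda(t)=\operatorname{sgn}(\lambda)\,|\lambda|^{1/p'}\psi(\lambda t),\qquad|t|\le\tfrac12,$$
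as functions on $\mathbb T=\mathbb R/\mathbb Z$. Let $Z=L_p(\Lambda\times\mathbb T;E)$. For $i,j\in\mathbb Z/n\mathbb Z$ define $x_j\in B_Z$ and $f_i\in B_{Z^*}$ by
$$x_j(\lambda,t)=\varphi_\lambda\Big(t-\frac jn\Big),\qquad f_i(\lambda,t)=\psi_\lambda\Big(t-\frac{i-1/2}n\Big).$$
Let $s\in(-\frac12,\frac12)$ be congruent to $(j-i+\frac12)/n$ modulo 1, and put $\eta=(\log n)^{-1/2}$. Since $|ns|\ge\frac12$,
$$f_i(x_j)=\frac{\eta^2}2\int_1^n\big(\gamma(\lambda s)-\gamma(-\lambda s)\big)\frac{d\lambda}\lambda=\frac{\eta^2}2\big(\Psi(ns)-\Psi(s)\big)=\eta^2S(s).$$
The properties of $S$ now give, for all $i,j$ and $1\le m\le n/2$,
$$f_i(x_{j-1}-x_j)\le\frac{L\eta^2}n,\qquad f_j(x_j-x_{j-m})\ge\eta^2\Big(\pi h-\frac{Lm}n\Big).\tag{5}$$

III. *The problem.* In $Z\oplus_p\ell_p^3$ let $C_n(u)$ consist of the points
$$\xi_j(u)=\Big((1-2\eta)x_j,\ \eta\cos\frac{2\pi j}n,\ \eta\sin\frac{2\pi j}n,\ (-1)^ju\Big),$$
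and put
$$T_n(x,a,b,t)=(1-\eta)\big(f_1(x),\dots,f_n(x),a,b\big)+\eta t\mathbf 1.$$
For large $n$, (i) holds and $\|T_n\|\le1$. Embed $Z\oplus_p\ell_p^3$ isometrically in $X$, and extend each coordinate of $T_n$ by the Hahn–Banach theorem.

Write $y_j=T_n\xi_j(0)$, so that $T_n\xi_j(u)=y_j+(-1)^j\eta u\mathbf 1$. Let $\tau=m/n\in(0,\frac12]$. By (5) and the two trigonometric coordinates,
$$\|y_j-y_{j-m}\|\ge(1-3\eta)\max\{\eta^2(\pi h-L\tau),\ 2\eta\tau\}.$$
Use the first term when $\tau\le\pi h\eta/2$, and the second otherwise. This gives
$$\|y_i-y_j\|\ge\sigma_n:=(1-3\eta)(1-L\eta/2)\,\pi h\eta^2\qquad(i\ne j),\tag{6}$$
and (iv) holds.

For large $n$, by (5), every coordinate of $y_{j-1}-y_j$ is at most $2\pi\eta/n$. Let $u\ge4/n$. If $j$ is even, all coordinates of $T_n\xi_{j-1}(u)-T_n\xi_j(u)$ are negative. The same holds for odd $j$ with $-u$ in place of $u$. Therefore
$$M_n(u)\subset\{y_j-\eta u\mathbf 1:j\text{ odd}\},\qquad M_n(-u)\subset\{y_j-\eta u\mathbf 1:j\text{ even}\}.$$
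Together with (6), this proves (ii) and (iii). ∎

**Theorem 4.2.** *Let $E\ne\{0\}$ be a Banach space and let $1<p<\infty$. Then*
$$\lim_{\delta\to0}\rho_{L_p(E)}(\delta)\log(1/\delta)=\pi h_p(E).$$
*The limit is finite if and only if $E$ is a UMD space. For $E=\mathbb R$ it equals $\pi\cot(\pi/2p^*)$.*

**Proof.** If $h_p(E)<\infty$, the upper estimate follows from Theorem 3.2 with $A=TC$ and $c=\frac12$.

For the lower estimate, fix $0<h<h_p(E)$ and let $n$ be the least even integer with $n\ge4/\delta$. Lemma 4.1, with $C=C_n(0)$ and $C'=C_n(\pm\delta)$, gives
$$\rho_{L_p(E)}(\delta)\ge\sigma_n-\delta=\frac{\pi h+o(1)}{\log(1/\delta)}.$$
Now let $h$ increase to $h_p(E)$. ∎

In Hilbert space, the estimate (4) with $h=1$ and $c=\frac12$ is optimal up to a factor of four.

**Proposition 4.3.** *For each $0<\varepsilon\le1$ there are a nonempty finite subset $C$ of a Euclidean unit ball and an operator $T$ into some $\ell_\infty^n$, with $\|T\|\le1$, such that $\nu(\varepsilon,y)\le2\varepsilon e^{-\pi/\varepsilon}$ for every $y\in TC$.*

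**Proof.** Let $n=\lceil\frac12e^{\pi/\varepsilon}\rceil+1\ge13$ and $\zeta=e^{2\pi\mathrm i/n}$. Put $c_k=1/(n(1-\zeta^{-k}))$ for $1\le k<n$. By convexity of $1/\sin\pi t$,
$$\sigma:=\sum_k|c_k|\le\frac12\int_{1/(2n)}^{1-1/(2n)}\frac{dt}{\sin\pi t}=\frac1\pi\log\cot\frac\pi{4n}\le\frac1\pi\log\frac{4n}\pi.$$
In the real Euclidean space $\mathbb C^{n-1}$ take the unit vectors and unit functionals
$$x_j=\big(\sqrt{|c_k|/\sigma}\;\zeta^{kj}\big)_k,\qquad f_m(x)=\operatorname{Re}\sum_k\frac{c_k\zeta^{-km}}{\sqrt{|c_k|\sigma}}\,x(k).$$
For $T=(f_1,\dots,f_n)$ we get $T(x_{j-1}-x_j)=(\mathbf 1/n-e_j)/\sigma$, where $e_j$ is the $j$th unit vector.

The quantity $\frac4\pi(4n/\pi)^{1/(n-1)}$ decreases for $n\ge13$ and is less than $22/13$ at $n=13$. Hence
$$(4n/\pi)^{n/(n-1)}\le2(n-2)\le e^{\pi/\varepsilon},$$
and so $\|T(x_{j-1}-x_j)\|=(1-1/n)/\sigma\ge\varepsilon$. Scale $T$ down to make this norm equal to $\varepsilon$. The step from $Tx_j$ to $Tx_{j-1}$ then has loss $\varepsilon/(n-1)\le2\varepsilon e^{-\pi/\varepsilon}$. Take $C=\{x_1,\dots,x_n\}$. ∎

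## 5 The rate for a fixed problem

In this section $X=L_p[0,1]$, $1<p<\infty$, and
$$q=\max\{p,2\},\qquad\delta_k=2^{-4^k}\quad(k\ge1).$$
Thus $4^k$ is proportional to $\log(1/\delta_k)$. The next two theorems show that $q$-summability of $4^kD(\delta_k,y)$ is exactly what can be guaranteed.

**Theorem 5.1.** *Let $Y$ satisfy* (N), *let $T:X\to Y$ be linear with $\|T\|\le1$, and let $A\subset T(B_X)$ be nonempty and closed in $Y$. Then the points $y\in SM(A|\mathcal K)$ with*
$$\sum_k\big(4^kD(\delta_k,y)\big)^q<\infty$$
*form a nonempty dense subset of $SM(A|\mathcal K)$. At these points $D(\delta,y)=o(1/\log(1/\delta))$.*

**Proof.** The inequalities of Clarkson and of Ball, Carlen and Lieb (see [2]) give
$$\Big\|\frac{x+x'}2\Big\|^q+\min\{1,p-1\}\Big\|\frac{x-x'}2\Big\|^q\le\frac{\|x\|^q+\|x'\|^q}2.$$
Consequently, there is $a_p>0$ such that the point $\bar x$ of least norm in a closed convex set $Q\subset X$ satisfies
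$$\|x-\bar x\|^q\le a_p(\|x\|^q-\|\bar x\|^q)\qquad(x\in Q).\tag{7}$$
Put $h=h_p(X)$, $\theta=\log2/(4\pi h)<1/16$ and $b=a_p(2/\theta)^q$.

For $y\in A$ write $R_k(y)=R(\delta_k,y)\le2$. Let $V_k(y)$ be the infimum of $\|x\|^q$ over all $x\in X$ such that
$$\ell(Tx-y)\le\delta_k\quad\text{and}\quad\ell(y'-Tx)\le\delta_k\ \text{ for some }y'\in A.\tag{8}$$
Then $0\le V_k\le1$. Also $V_{k+1}(z)\ge V_k(y)$ whenever $\ell(z-y)\le\delta_k/4$.

I. *For each $y\in A$ and $k\ge1$ there is $z\in A$ with $\ell(z-y)\le\delta_k/4$ and*
$$\big(4^kR_{k+1}(z)\big)^q\le b\big(V_{k+1}(z)-V_k(y)\big)+4^{-kq}.\tag{9}$$

Suppose not. Then each $z$ in $F=\{z\in A:\ell(z-y)\le\delta_k/4\}$ has $R_{k+1}(z)>16^{-k}$. Define its *class* as the number $\varepsilon\in\{1,2^{-1},\dots,2^{-4k}\}$ with $\varepsilon<R_{k+1}(z)\le2\varepsilon$. The failure of (9) also gives
$$V_{k+1}(z)<V_k(y)+(2\cdot4^k\varepsilon)^q/b.\tag{10}$$

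Let $n=1/\delta_k\ge16^k$. Starting at $y$, make $n^2$ moves by the following rule, where $z$ is the current point and $\varepsilon$ is its class.

- On an odd-numbered visit to the class $\varepsilon$, choose $x$ and $y'$ as in the definition of $V_{k+1}(z)$, with $\|x\|^q$ below the right side of (10). Record $x$, and move from $z$ through $Tx$ to $y'$.
- On an even-numbered visit, move to a point $z'\in A$ with $\ell(z'-z)\le\delta_{k+1}$ and $\|z'-z\|>\varepsilon$.

The total loss is at most
$$2n^2\delta_{k+1}=2n^{-2}\le\min\{\delta_k/4,\ 16^{-k}/2\}.$$
Thus every move ends in $F$, and the procedure is well defined.

Some class $\varepsilon$ is visited at least $n^2/(4k+1)\ge2n+1$ times. Let $x_0,\dots,x_n$ be its first $n+1$ records. Between $Tx_{i-1}$ and $Tx_i$ the path contains a step from $z$ to $z'$ with $\|z'-z\|>\varepsilon$. By (N) and subadditivity,
$$\varepsilon<\ell(z'-z)+\ell(z-Tx_{i-1})+\ell(Tx_{i-1}-Tx_i)+\ell(Tx_i-z').$$
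The first, second and fourth terms add up to at most the total loss, hence to at most $\varepsilon/2$. So $\|Tx_i-Tx_{i-1}\|\ge\varepsilon/2$.

Let $\bar x$ be the point of least norm in the convex hull of $x_0,\dots,x_n$. By convexity of $\ell$, it satisfies (8), with $y'$ the end of the path. Hence $\|\bar x\|^q\ge V_k(y)$, and (7) gives
$$\|x_i-\bar x\|\le r:=\theta4^k\varepsilon.$$
Apply Lemma 3.1 to the points $(x_i-\bar x)/r$, closed to a cycle. It yields
$$n\,\frac\varepsilon2\,e^{-2\pi hr/\varepsilon}\le2\Big(\frac\varepsilon2+2r\Big).$$
With $t=4^k/2$, this says that $2^t\le2+16\theta t<2+t$. That is false for $t\ge2$, so (9) is proved.

II. Fix $a\in A$ and $m\ge1$. Put $y_m=a$, and obtain $y_{k+1}$ from $y_k$ by part I. Summing (9) gives
$$\sum_{k\ge m}\big(4^kR_{k+1}(y_{k+1})\big)^q\le b+1.\tag{11}$$
For $j>k$ we have $\ell(y_j-y_k)\le\delta_k/2$, so $\|y_j-y_k\|\le R_k(y_k)\to0$. Thus $y_k$ converges to some $y\in A$, and $\ell(y-y_k)\le\delta_k/2$.

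If $z\in A$ and $\ell(z-y)\le\delta_k/2$, then both $z$ and $y$ are within $R_k(y_k)$ of $y_k$. Hence $R(\delta_k/2,y)\le2R_k(y_k)$, and $y$ is strictly minimal. Lemma 2.1 gives
$$D(\delta_{k+1},y)\le2R_k(y_k)+2\delta_{k+1},$$
so the required summability follows from (11). Since $\ell(y-a)\le\delta_m/2$ and $m$ is arbitrary, density follows as in Theorem 3.2. The last assertion follows because $D(\cdot,y)$ is nondecreasing. ∎

**Theorem 5.2.** *Let $\varepsilon_k>0$ and $\sum_k(4^k\varepsilon_k)^q<\infty$. There are an operator $T:X\to\ell_\infty$ with $\|T\|\le1$ and nonempty compact sets $C(u)\subset X$, $u\in\mathbb R$, such that*

(i) *$C(0)\subset B_X$ and $d_H(C(u),C(v))\le|u-v|$;*

(ii) *for all large $k$ and all $u\ge\delta_k$, every point of $M(u)$ is at distance at least $2\varepsilon_k$ from $M(-u)$.*

*In particular, for all large $k$, $D(\delta_k,y)\ge\varepsilon_k$ at every $y\in M(0)$.*

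**Proof.** Apply Lemma 4.1 in $L_q$, with $E=\mathbb R$, $h=\frac12$ and $n_k=4/\delta_k$. Put $r_k=2\cdot4^k\varepsilon_k$. Choose $k_0$ so large that $\sum_{k\ge k_0}r_k^q\le1$ and
$$\sigma_{n_k}\ge1/\log n_k\ge4^{-k}\qquad(k\ge k_0).$$
In the $\ell_q$-sum of copies of $L_q$ define
$$C(u)=\prod_{k\ge k_0}r_kC_{n_k}(u),\qquad T(x_k)_k=(T_{n_k}x_k)_k.$$
The factors are finite and $(r_k)\in\ell_q$, so these sets are compact and satisfy (i). Also $\|T\|\le1$.

This sum embeds isometrically in $X$: for $p\ge2$ it is $L_p$, and for $p<2$ it is a separable Hilbert space, which embeds by means of Gaussian variables. Extend $T$ coordinatewise to $X$.

Since $M(u)=\prod_kr_kM_{n_k}(u)$, assertion (ii) follows from Lemma 4.1(ii). By the triangle inequality, every $y$ is then at distance at least $\varepsilon_k$ from one of the sets $M(\pm\delta_k)$. ∎

## 6 Final remarks

Take $p=2$ and $\varepsilon_k=4^{-k}/k$ in Theorem 5.2. There is then $c>0$ such that, for all small $u>0$ and every $y\in M(0)$,
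$$\max_\pm\ \operatorname{dist}(y,M(\pm u))\ge\frac{c}{\log(1/u)\,\log\log(1/u)}.$$
The family $\Gamma(u)=TC(u)$ is Lipschitz and has compact values. It therefore satisfies every assumption of [3, Theorem 32] except linear growth of the modulus. Yet no Hölder estimate holds at any point of $M(0)$.

Our examples are not convex, which is permitted in [3]. They use about $4/\delta$ objectives in Theorem 4.2 and countably many in Theorem 5.2. The upper estimates also hold for convex feasible sets, but we do not determine the optimal rate in that class.

## References

[1] J.R. Angelos, C.C. Cowen and S.K. Narayan, *Triangular truncation and finding the norm of a Hadamard multiplier*, Linear Algebra Appl. **170** (1992), 117–135.

[2] K. Ball, E.A. Carlen and E.H. Lieb, *Sharp uniform convexity and smoothness inequalities for trace norms*, Invent. Math. **115** (1994), 463–482.

[3] E.M. Bednarczuk, *On lower Lipschitz continuity of minimal points*, Discuss. Math. Differ. Incl. Control Optim. **20** (2000), 245–255.

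[4] E.M. Bednarczuk, *Upper Hölder continuity of minimal points*, J. Convex Anal. **9** (2002), 327–338.

[5] E.M. Bednarczuk, *Hölder-like properties of minimal points in vector optimization*, Control Cybernet. **31** (2002), no. 3.

[6] J.M. Borwein and D. Zhuang, *Super efficiency in vector optimization*, Trans. Amer. Math. Soc. **338** (1993), 105–122.

[7] A. Daniilidis, C.A. De Bernardi and E. Miglierina, *ABB theorems: results and limitations in infinite dimensions*, arXiv:2407.10509.

[8] I. Ekeland, *Nonconvex minimization problems*, Bull. Amer. Math. Soc. (N.S.) **1** (1979), 443–474.

[9] T. Hytönen, J. van Neerven, M. Veraar and L. Weis, Analysis in Banach Spaces, Vol. I, Springer 2016.

[10] S. Kwapień and A. Pełczyński, *The main triangle projection in matrix spaces and its applications*, Studia Math. **34** (1970), 43–68.

[11] R. Mathias, *The Hadamard operator norm of a circulant and applications*, SIAM J. Matrix Anal. Appl. **14** (1993), 1152–1167.

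[12] S.K. Pichorides, *On the best values of the constants in the theorems of M. Riesz, Zygmund and Kolmogorov*, Studia Math. **44** (1972), 165–179.

[13] R.T. Rockafellar, *Characterization of the subdifferentials of convex functions*, Pacific J. Math. **17** (1966), 497–510.

[14] J. Wenzel, *Superreflexivity and J-convexity of Banach spaces*, Acta Math. Univ. Comenian. **66** (1997), 135–147.
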